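# Dedicated Rings through a Depot: Two-Index Cut Conditions Suffice up to a Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an undirected network with a depot, in which every client is attached to a given node and must receive its own ring, that is, an elementary cycle through this node and the depot. Rings may share cables. This is the Non-Disjoint $m$-Ring-Star Problem with fixed assignments and one client per ring. We show that three families of cut inequalities on the cable loads, which carry no ring index, determine this problem up to a constant factor. From any solution $x$ of these inequalities, we build in polynomial time rings that use each cable $e$ at most $4\lceil x_e\rceil$ times and whose total length is at most six times that of $x$. The factor 4 cannot be replaced by a number smaller than 2. This yields a 4-approximation for the minimum congestion, with arbitrary integer capacities. We also give an exact two-index description, in directed variables, of the dominant of the convex hull of the load vectors.

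**Keywords.** SDH network, non-disjoint rings, two-index formulation, cut condition, disjoint paths, congestion.

**Mathematics Subject Classification.** 90B10, 90C27, 90C57, 05C21.

## 1. Introduction

An SDH network protects a client by placing it on a ring of optical fiber that passes through a depot. Since a cable contains many fibers, many rings may use the same cable. Each ring must however be an elementary cycle of the physical network, so that it survives any single failure. Fouilhoux and Questel [7] modeled the design of such networks as the Non-Disjoint $m$-Ring-Star Problem (NDRSP). They showed that it is NP-complete to recover the rings from the number of fibers used in each cable. They therefore indexed their variables by the rings, and observed that the resulting formulation suffers from symmetry.

Their hardness proof encodes bin packing in the grouping of clients into rings. It leaves aside the feature that separates the NDRSP from vehicle routing, namely that elementary cycles compete for capacitated cables. In this article we isolate this feature by fixing the assignments and giving each client its own ring. We ask whether the aggregated cable loads then determine a solution. We prove that they do, up to a factor of 4 on every cable, whatever the size of the network, the number of clients and the capacities.

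A ring is a pair of internally disjoint paths to the depot. Without capacities, shortest pairs for all nodes are given by the algorithm of Suurballe and Tarjan [14]. Fractional packings of systems of disjoint paths are the multiroute flows of Kishimoto [9]. In the single-source case, they were studied for uniform capacities in [3]. For general capacities, logarithmic bounds on the related two-route cut problem appear in [2, 5], and polylogarithmic bounds for more routes in [10]. These results concern fractional flows and cuts. For integral routing, Chekuri and Idleman [4] obtain an $O(\log n/\log\log n)$-approximation of the congestion, for arbitrary source–sink pairs and any number of disjoint paths. We know of no published constant bound for integral rings through a depot.

Our inequalities are rooted relatives of the cut condition in Seymour's theorem on sums of circuits [13]. The integral version of that theorem fails on the Petersen graph (see also [1]), and a similar obstruction occurs here. We locate it in certain directed cycles of the aggregated flow, which we call *free*. We then show that, in an undirected network, these cycles can be destroyed by reversing flow along them and by spending two spare units of flow per client.

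The paper is organized as follows. Section 2 presents the formulation and the main theorem. Section 3 shows how an aggregated flow without free cycles encodes a set of rings. Section 4 eliminates the free cycles. Section 5 gives the rounding algorithm and completes the proofs.

We use the following notation. For a node set $S$, $\delta(S)$ is the set of edges with exactly one end in $S$. In a digraph, $\delta^+(S)$ and $\delta^-(S)$ are the sets of arcs leaving and entering $S$, and $f(X,Y)$ is the total value of $f$ on the arcs from $X$ to $Y$. We write $S+z$ for $S\cup\{z\}$, and $x(F)$ for $\sum_{e\in F}x_e$.

## 2. Modeling

Let $G=(V,E)$ be a loopless undirected graph, possibly with parallel edges, with a depot $0$ and lengths $l_e\ge 0$. Each node $v\neq 0$ has $d(v)$ clients attached to it, and $n_u$ is the total number of clients. A *ring routing* is a family consisting, for each $v\ne0$, of $d(v)$ elementary cycles through $v$ and $0$. The *load* of an edge is the number of these cycles that use it.

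A *gated cut* is a pair $(S,z)$ with $z\neq0$ and $S\subseteq V\setminus\{0,z\}$. The node $z$ is its *gate*, and $\delta(S,z)$ is the set of edges between $S$ and $V\setminus(S+z)$. The load vector of every ring routing satisfies the following system (TF):

$$x(\delta(S))\ge 2d(S)\qquad \forall S\subseteq V\setminus\{0\},\tag{2.1}$$

$$x(\delta(S)\setminus\{e\})\ge d(S)\qquad \forall S\subseteq V\setminus\{0\},\ \forall e\in E,\tag{2.2}$$

$$x(\delta(S,z))\ge d(S)\qquad \text{for every gated cut }(S,z).\tag{2.3}$$

Inequalities (2.1) and (2.2) are the generalized connectivity and 1-connectivity inequalities of [7], summed over the rings. Inequalities (2.3) are their counterpart for node failures. All of them can be separated by minimum cut computations.

By the max-flow min-cut theorem, (2.1) says that $2d(v)$ units can be sent simultaneously from each node $v$ to the depot within the capacities $x$. Inequalities (2.2) and (2.3) say that $d(v)$ units can still be sent from each surviving node after the loss of one edge, or of one node other than the depot.

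**Theorem 2.1.** *Let $x\in\mathbb Q_+^E$ satisfy (TF). There is a ring routing in which every edge $e$ has load at most $4\lceil x_e\rceil$ and whose total length is at most $6\sum_e l_ex_e$. It can be found in time polynomial in $n_u$ and in the size of $(G,l,x)$.*

The factor 4 cannot be lowered below 2. Take a triangle on $0,a,b$ with $d(a)=d(b)=1$, $x_{0a}=x_{0b}=2$ and $x_{ab}=1$. This vector satisfies (TF), but both rings must use the edge $ab$.

**Corollary 2.2.** *Let $\gamma_e$ be positive integer cable capacities.*

*(i) The least $\alpha$ for which some ring routing has loads at most $\alpha\gamma$ can be approximated within a factor of 4 in polynomial time.*

*(ii) If a ring routing of length $L$ respects $\gamma$, then a ring routing of length at most $6L$ with loads at most $4\gamma$ can be found in polynomial time.*

*Proof.* The optimal $\alpha$ has the form $k/\gamma_e$ with $k\le n_u$. For (i), take the least such value for which $\lfloor\alpha\gamma\rfloor$ satisfies (TF), and apply Theorem 2.1. For (ii), apply it to a solution of (TF) of minimum length subject to $0\le x\le\gamma$. □

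The next result compares dedicated rings with a network that may reroute all of its traffic after a failure.

**Theorem 2.3.** *Let $E\neq\emptyset$, and let $x\in\mathbb Z_+^E$ satisfy (2.2) and (2.3). Then there is a ring routing with loads at most $6x$.*

For the proofs, we insert a node without clients in every edge. Both halves receive the value $x_e$ and the length $l_e/2$. The loss of the new node amounts to the loss of the edge. By the flow interpretation above, (2.1) is preserved, and (2.2) and (2.3) imply (2.3) in the new graph. We may thus assume that **$G$ is simple and no node with clients is adjacent to the depot**. Any two internally disjoint paths from such a node to the depot then form a ring.

## 3. Solution encoding

In this section $D=(V,A)$ is any loopless digraph in which no arc leaves $0$. Parallel arcs are allowed, and the demands $d(v)$ are nonnegative rationals.

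The *exits* of a gated cut $(S,z)$ are the arcs from $S$ to $V\setminus(S+z)$. They form the set $\delta^+(S,z)$. For $f\in\mathbb Q_+^A$, the *surplus* of a node $v\ne0$ and the *slack* of a gated cut are

$$s_f(v)=f(\delta^+(v))-f(\delta^-(v))-2d(v),\qquad \sigma_f(S,z)=f(\delta^+(S,z))-d(S).$$

We call $f$ a *protected flow* if all surpluses and slacks are nonnegative. A gated cut is *tight* if its slack is zero. An arc is *free* if it has positive value and is not an exit of any tight cut. A *free cycle* is a directed cycle of free arcs, possibly of length two.

A *pair for $v$* consists of two directed paths from $v$ to $0$ with no common internal node. The two paths may be the same single arc. A *decomposition* of $f$ writes $f$ as a sum, with positive rational weights, of pairs, single paths ending at $0$, and directed cycles, where the pairs for $v$ have total weight $d(v)$. The single paths starting at $v$ then have total weight $s_f(v)$.

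**Lemma 3.1.** *If $f$ has a decomposition, then $f$ is protected. If moreover $(S,z)$ is tight, then every pair for a node of $S$ uses exactly one exit of $(S,z)$, once, and no other member of the decomposition uses one. In particular, the single paths and the cycles consist of free arcs.*

*Proof.* One of the two paths of a pair for $v\in S$ avoids $z$, and so contains an exit. These pairs therefore put a total of at least $d(S)$ on the exits. All the statements follow. □

**Theorem 3.2.** *Every protected flow has a decomposition. If $f$ and $d$ are integral and $f$ has no free cycle, then $f$ has a decomposition with integer weights.*

The first assertion was suggested by the algorithm of [14], whose labels certify shortest pairs for all nodes at once. Our proof does not use that algorithm.

### 3.1. A splitting lemma

In an undirected multigraph, let $\lambda(a,b)$ be the edge-connectivity between $a$ and $b$, and let $\deg(X)=|\delta(X)|$. *Splitting off* two edges $qu$ and $uw$ means replacing them by an edge $qw$, which is discarded if $q=w$. We need the following variant of Lovász's splitting theorem [11].

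**Lemma 3.3.** *Let $H$ be a loopless multigraph with even degrees, and let $qu$ be an edge. Let $B$ be a set of at least $\deg(u)/2$ other edges at $u$. Then $qu$ can be split off with an edge of $B$ without changing $\lambda(a,b)$ for any $a,b\neq u$.*

*Proof.* Let $N=V(H)\setminus\{u\}$. For $X\subseteq N$, let $R(X)$ be the maximum of $\lambda(a,b)$ over $a\in X$ and $b\in N\setminus X$, with $R(\emptyset)=R(N)=0$. Then $\deg(X)\ge R(X)$, and both numbers are even. Call $X$ *dangerous* if they are equal. Splitting off $qu$ and $uw$ lowers $\deg(X)$ by two if $q,w\in X$, and leaves it unchanged otherwise. It thus suffices to find $uw\in B$ such that no dangerous set contains both $q$ and $w$.

We may assume that some dangerous set contains $q$. Let $X$ be a maximal one. Since $\deg(X+u)\ge R(X)=\deg(X)$, at most half of the edges at $u$ go to $X$. One of them is $qu$, so there is an edge $uw\in B$ with $w\notin X$.

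Suppose that a dangerous set $Y$ contains $q$ and $w$. The function $R$ is skew-supermodular [8], that is,

$$R(X)+R(Y)\le\max\{R(X\cap Y)+R(X\cup Y),\ R(X\setminus Y)+R(Y\setminus X)\}.$$

If the first term attains the maximum, then $X\cup Y$ is dangerous by submodularity of $\deg$, contrary to the choice of $X$. The second term cannot be at least $R(X)+R(Y)$. Indeed, the edge $qu$ joins $X\cap Y$ to the complement of $X\cup Y$, so $\deg(X)+\deg(Y)\ge\deg(X\setminus Y)+\deg(Y\setminus X)+2$. □

### 3.2. Flows with only trivial tight cuts

A gated cut $(S,z)$ is *trivial* if $|S|\le1$ or $S=V\setminus\{0,z\}$.

**Lemma 3.4.** *Let $f$ be an integral protected flow for integral demands. If $f$ has no free cycle and all tight cuts are trivial, then $f$ has a decomposition with integer weights.*

*Proof.* For each node $v$ such that some cut $(\{v\},z)$ is tight, choose one such gate $z_v$. Let $A_0$ be the set of exits of the chosen cuts.

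**Claim 3.5.** The arcs of positive value outside $A_0$ contain no directed cycle.

Such a cycle would contain an exit $(v,w)$ of a tight cut. As $w\ne0$, this cut has the form $(\{v\},z)$. As $(v,w)\notin A_0$, we have $z_v=w\neq z$. Every arc leaving $v$ is then an exit of $(\{v\},z)$ or of $(\{v\},z_v)$, so $f(\delta^+(v))\le2d(v)$. Hence $f(\delta^-(v))=0$, a contradiction. ◊

Split every node $v\ne0$ into $v^-$ and $v^+$, joined by a *hub arc* $(v^-,v^+)$ of value $h(v)=f(\delta^-(v))$. An arc $(u,v)$ becomes $(u^+,v^-)$, where $0^-=0$.

We place *couples* of tokens on this digraph. For each $v\ne 0$, there are $d(v)$ couples with both tokens on $v^+$, and $s_f(v)$ couples with one token on $v^+$ and the other on $0$. At every node other than $0$, the outgoing value equals the incoming value plus the number of tokens.

Let $H$ be the undirected multigraph with one edge for each unit of value on each arc, and one edge for each couple whose tokens are on distinct nodes. All its degrees are even.

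**Claim 3.6.** For every $z\neq0$, we have $\lambda(z^-,z^+)\ge2h(z)$ in $H$.

Let $X\not\ni0$ contain exactly one of $z^-$ and $z^+$. Let $i$ and $j$ count the couples with two tokens and with one token in $X$. Then $f(\delta^+(X))=f(\delta^-(X))+2i+j$, and so

$$\deg(X)=2\big(f(\delta^+(X))-i\big)\ge 2f(\delta^-(X)).$$

This settles the case $z^+\in X$, in which the hub arc of $z$ enters $X$.

Otherwise, let $S=\{v:v^+\in X\}$, so that $z\notin S$ and $i=d(S)$. For each exit $(u,w)$ of $(S,z)$, either $(u^+,w^-)$ leaves $X$, or the hub arc of $w$ leaves $X$. That hub arc carries at least the total value of the exits entering $w$. The hub arc of $z$ also leaves $X$. Hence $f(\delta^+(X))\ge h(z)+d(S)$, as required. ◊

To *move* a token along an arc $(u,w)$ of positive value is to place it on $w$ and lower the value of the arc by one. This preserves the balance at every node. If the partner of the token is also on $u$, then $H$ does not change. If the partner is on $q\neq u$, then the edges $qu$ and $uw$ of $H$ are split off.

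First, for each chosen cut $(\{v\},z_v)$, move one token of each of the $d(v)$ couples lying on $v^+$ along an exit. This can be done so as to exhaust the arcs of $A_0$, and it leaves $H$ unchanged. By Claim 3.5, the remaining arcs of positive value are acyclic.

Next, process the nodes $u\ne0$ in a topological order of these arcs, moving all the tokens off $u$ one at a time. When $u$ is processed, its incoming value is zero. The outgoing arcs therefore account for at least half of its edges in $H$. By Lemma 3.3, each move can be chosen so as to preserve the connectivities between the nodes other than $u$. In the end all tokens are on $0$ and all values are zero.

Let $h(z)>0$, and consider the moment just before $z^-$ is processed. Since $z^+$ comes later, Claim 3.6 still holds for $z$, so $\deg(z^-)\ge2h(z)$. At this moment $z^-$ holds all the $h(z)$ tokens that ever visit it. Its edges are $h(z)$ copies of the hub arc and the edges of the couples with exactly one token on $z^-$. These $h(z)$ tokens therefore belong to distinct couples. Thus two partners never enter the same node $z\neq0$.

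The walk of a token could repeat a node only by leaving $v$ through $A_0$ and returning to $v$. It would then continue to $z_v$, which its partner also enters. This is impossible, so the walks are paths. They form the required decomposition. □

### 3.3. The general case

*Proof of Theorem 3.2.* We prove that every protected flow has a decomposition which, when $f$ and $d$ are integral, has integer weights or contains a cycle. This suffices, because such a cycle is free by Lemma 3.1. We use induction on $|V|$, and then on the number of free arcs.

• *There is a free cycle $C$*

Subtract from $f$ the largest multiple of $C$ that leaves a protected flow. This multiple is positive and rational. Tight cuts remain tight, and some arc of $C$ ceases to be free. Decompose the new flow by induction, and add back the multiple of $C$.

• *There is a nontrivial tight cut $(S,z)$*

We define two instances with fewer nodes.

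The *inner instance* has node set $S\cup\{z,0\}$. It keeps the arcs with tail in $S$, the exits of $(S,z)$ being redirected to $0$. It also has an arc $(z,0)$ of value $f(S,\{z\})$. The demands are unchanged on $S$, and $z$ has demand zero.

In this instance, the surplus of $u\in S$ is $s_f(u)+f(V\setminus S,\{u\})$, and that of $z$ is zero. A gated cut $(X,y)$ with $z\notin X$ has the same slack as in $D$. Adding $z$ to $X$ cannot lower the slack, because of the value of the arc $(z,0)$. So the inner flow is protected.

The *outer instance* is obtained by contracting $S$ to a node $v_S$ of demand $d(S)$, deleting loops, and merging the arcs from $v_S$ to $z$. Only the gated cuts $(X,v_S)$ need to be checked. If $z\notin X$, consider the exits of $(X\cup S,z)$ in $D$. If $z\in X$, consider all the arcs leaving $X\cup S$. In both cases these arcs carry at least $d(X)+d(S)$. Those with tail in $S$ are exits of $(S,z)$, and so carry at most $d(S)$. The others are exits of $(X,v_S)$, and carry at least $d(X)$. So the outer flow is protected.

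Decompose both flows by induction. The cuts $(S,z)$ and $(\{v_S\},z)$ are tight in their respective instances, so Lemma 3.1 gives the following structure.

- Every inner pair has one path ending with an exit and one path through $z$. Every inner single path goes through $z$.
- Every outer pair for $v_S$ has one path starting with an exit and one starting with $(v_S,z)$. Every other outer path or cycle that visits $v_S$ leaves it by $(v_S,z)$.

We now glue the two decompositions, dividing weights where necessary. For each exit $a$ of $(S,z)$, the inner pairs using $a$ and the outer pairs using $a$ both have total weight $f(a)$. Match them, and join matched pairs at $a$ and at $z$. This gives pairs in $D$ for the nodes of $S$.

The inner single paths from $u\in S$, stopped at $z$, have total weight $s_f(u)+f(V\setminus S,\{u\})$. Use them to replace $v_S$ in each outer path or cycle that enters $v_S$ by an arc whose original head is $u$. Use the remaining ones to replace $v_S$ in the outer single paths that start there. At most one path of a pair for a node outside $S$ visits $v_S$, so such a pair remains a pair. Finally, keep the inner cycles.

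The result is a decomposition of $f$. It can be taken with integer weights if both parts have integer weights, and it contains a cycle if one of them does.

• *Neither case applies*

Multiply $f$ and $d$ by a common denominator, equal to 1 if they are integral, and apply Lemma 3.4. □

Return to the graph $G$, subdivided as in Section 2. From now on, $D$ contains both orientations of every edge of $G$, except for the arcs leaving $0$. The *load* of $f$ on an edge $uv$ is $\bar f_{uv}=f(u,v)+f(v,u)$, where a missing arc counts as zero.

**Corollary 3.7.** *A vector $x\in\mathbb Q_+^E$ dominates a convex combination of load vectors of ring routings if and only if there is a protected flow $f$ with $\bar f\le x$.*

*Proof.* Orienting both halves of every ring towards the depot gives a protected flow, and protected flows form a convex set. Conversely, decompose $f$, and choose each of the $d(v)$ rings of $v$ at random among the pairs for $v$, in proportion to their weights. The expected load is at most $\bar f$. □

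**Remark 3.8.** The hypothesis on free cycles in Theorem 3.2 is needed. The following digraph is adapted from the Petersen example of [13]. Let $d(a)=d(b)=1$. Give value 1 to the arcs of the cycle $1\to2\to3\to4\to1$ and to

$$(a,1),\ (a,3),\ (b,2),\ (b,4),\ (1,z),\ (3,z),\ (2,z'),\ (4,z').$$

Give value 2 to $(z,0)$ and $(z',0)$. Weight $1/2$ on the cycle and on each of the four rotations of the pair $\{a1z0,\ a34z'0\}$ gives a decomposition. In an integral decomposition, the pair for $a$ would be $\{a12z'0,\ a3z0\}$, up to symmetry. Both paths from $b$ would then have to visit node 4.

## 4. Elimination of the free cycles

The demands are integral from now on. Call $f$ *rich* if it is an integral protected flow such that $s_f(v)\ge2d(v)$ for every $v\ne0$, and $\bar f_e$ is even for every edge $e$ not incident with $0$.

**Theorem 4.1.** *For every rich flow $f$, there is a ring routing with loads at most $\bar f$.*

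We first mark some arcs. We then show that a free cycle without marked arcs allows the flow to be improved. Finally, we use the surplus to remove the marked arcs from the free cycles.

### 4.1. Marked arcs

Fix an integral protected flow $f$ and a node $z\ne0$. For $X\subseteq V\setminus\{0,z\}$, write $\sigma(X)=\sigma_f(X,z)$. Counting arcs gives

$$\sigma(X)+\sigma(Y)=\sigma(X\cup Y)+\sigma(X\cap Y)+f(X\setminus Y,Y\setminus X)+f(Y\setminus X,X\setminus Y).\tag{4.1}$$

Hence there is a largest set $T$ with $\sigma(T)=0$, possibly empty. Every set that strictly contains $T$ has slack at least 1. For $X\supseteq T$, let

$$\mu(X)=d(X\setminus T)+f(T,X\setminus T).$$

The exits of $(X,z)$ with tail in $T$ carry $d(T)-f(T,X\setminus T)$. It follows that

$$\text{the exits of }(X,z)\text{ with tail in }X\setminus T\text{ carry }\sigma(X)+\mu(X).\tag{4.2}$$

Let $W_z$ be the union of $T$ and of all the sets $X\supseteq T$ with $\sigma(X)=1$ and $\mu(X)\ge1$. An arc $(z,q)$ is *marked* if $q\in W_z$ and $d(W_z)>0$.

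**Lemma 4.2.**

*(i) We have $\sigma_f(W_z,z)\le d(W_z)$.*

*(ii) If $\sigma_f(S,z)=1$ and the free exits of $(S,z)$ carry at least 2, then every arc from $z$ to $S$ is marked.*

*Proof.* (i) Start from $Y=T$, and add the sets $X$ that define $W_z$ one at a time. We show that $\sigma(Y)\le\mu(Y)$ throughout. If $X\cap Y\neq T$, then $\sigma(X\cap Y)\ge1$. By (4.1), $\sigma(Y)$ does not increase, while $\mu(Y)$ does not decrease. If $X\cap Y=T$, then $\sigma(Y)$ increases by at most 1, while $\mu(Y)$ increases by $\mu(X)\ge1$.

The arcs from $T$ to $W_z\setminus T$ are exits of the tight cut $(T,z)$. Hence $\mu(W_z)\le d(W_z\setminus T)+d(T)=d(W_z)$.

(ii) The exits of $(S,z)$ carry $d(S)+1\geq 2$, so $d(S)>0$. It remains to show that $S\subseteq W_z$, and we may assume that $S\not\subseteq T$. Let $X=S\cup T$. Since $\sigma(X)\ge1$, identity (4.1) gives $\sigma(X)=1$, $\sigma(S\cap T)=0$ and $f(S\setminus T,T\setminus S)=0$.

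A free exit of $(S,z)$ cannot have its tail in $S\cap T$, because $(S\cap T,z)$ is tight. Its tail is thus in $S\setminus T$, and its head is then not in $T$. So all the free exits of $(S,z)$ are counted in (4.2). This gives $\mu(X)\ge1$, and hence $X\subseteq W_z$. □

### 4.2. Reversing a cycle

An edge is *two-way* if both of its arcs have positive value.

**Lemma 4.3.** *Suppose that a rich flow $f$ has a free cycle $C$ without marked arcs. Then there is a rich flow whose loads are at most those of $f$, and which has either a smaller total load, or the same loads and fewer two-way edges.*

*Proof.* The cycle $C$ avoids the depot. The operations below preserve all surpluses and the parity of all loads, so only the slacks need attention.

If $C$ has length two, lower both of its arcs by one. At most one of them is an exit of a given gated cut, and that cut is not tight. The flow remains protected and its total load decreases.

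Otherwise, let $f'$ be obtained by lowering each arc of $C$ by one and raising its opposite arc by one. The loads do not change. Neither does the value leaving any node set $S$, since $C$ enters and leaves $S$ equally often. The slack of $(S,z)$ is therefore unchanged if $z$ is not on $C$. If $C$ contains the arcs $(p,z)$ and $(z,q)$, then

$$\sigma_{f'}(S,z)=\sigma_f(S,z)+[\,p\in S\,]-[\,q\in S\,],\tag{4.3}$$

where a bracket is 1 if its condition holds and 0 otherwise. When $q\in S$ and $p\notin S$, the path of $C$ from $q$ to $p$ contains an exit of $(S,z)$. This exit is free, so $\sigma_f(S,z)\ge1$. Hence $f'$ is rich.

Suppose that every arc of $C$ has value 1 under $f$. By parity, every opposite arc has positive value. The edges of $C$ are thus two-way for $f$ but not for $f'$, and we are done.

Now suppose that $f(u,v)\ge2$ for some arc $(u,v)$ of $C$. Then $uv$ is two-way for $f'$. Lower both of its arcs by one, which reduces the total load. If the result is not protected, there is a gated cut $(S,z)$ with $\sigma_{f'}(S,z)=0$ and $uv\in\delta(S,z)$. We examine three possibilities.

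- *The reversal raised the slack of $(S,z)$.* This is impossible, as the slack is now zero.
- *The reversal left the slack unchanged.* By (4.3), either $z$ is not on $C$, or its two neighbors on $C$ are both in $S$ or both outside $S$. Since $C$ contains the edge $uv\in\delta(S,z)$, it contains an exit of $(S,z)$. This exit is free for $f$, although $\sigma_f(S,z)=0$, a contradiction.
- *The reversal lowered the slack.* Then $\sigma_f(S,z)=1$, $q\in S$ and $p\notin S$. The path of $C$ from $q$ to $p$ contains $(u,v)$, and it leaves $S$ once more than it enters $S$. If $u\in S$, then $(u,v)$ is a free exit of value at least 2. If $v\in S$, the path contains two distinct free exits. By Lemma 4.2(ii), the arc $(z,q)$ of $C$ is marked, a contradiction.

The resulting flow is therefore rich. □

### 4.3. Spending the surplus

**Lemma 4.4.** *Let $f$ be a rich flow in which every free cycle contains a marked arc. Then there is an integral protected flow $f^*\le f$ without free cycles.*

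*Proof.* We keep the sets $W_z$ and the marks of the initial flow $f$. As long as some node $v$ has positive surplus, we lower by one an arc that leaves $v$ and is currently free, choosing a marked arc whenever possible.

Such an arc exists. Indeed, by Theorem 3.2 the current flow has a decomposition. It contains a single path starting at $v$, and this path consists of free arcs by Lemma 3.1.

Each step leaves an integral protected flow, and moves one unit of surplus from $v$ to the head of the arc. The unit disappears if this head is $0$. Values and slacks never increase, so an arc that is not free never becomes free. The process ends with a flow $f^*$ whose surpluses are all zero.

Suppose that a marked arc $(z,q)$ is free for $f^*$. It was then free throughout, so every step at $z$ used an arc with head in $W_z$. The total surplus of $W_z+z$ falls from at least $2d(W_z)$ to zero. It can only fall at a step whose arc leaves $W_z+z$. The tail of such an arc is not $z$, so the arc is an exit of $(W_z,z)$, and the step lowers the slack of this cut by one. By Lemma 4.2(i), there are at most $d(W_z)$ such steps. This is a contradiction, since $d(W_z)>0$.

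Thus no marked arc is free for $f^*$. A free cycle of $f^*$ would be a free cycle of $f$, and so would contain a marked arc. Hence $f^*$ has no free cycle. □

*Proof of Theorem 4.1.* Apply Lemma 4.3 as long as possible, recomputing the marks each time, and then apply Lemma 4.4. By Theorem 3.2, the resulting flow has a decomposition with integer weights. Its pairs form a ring routing. No load has increased during the process. □

## 5. Rounding algorithm

It remains to build a rich flow from a solution of (TF).

• *The initial flow*

Let $g$ be an integral flow in $D$ with net outflow $2d(v)$ at each $v\neq0$, and let $y\in\mathbb Z_+^E$. For each arc $(u,v)$ of $D$, set

$$f(u,v)=2g(u,v)+y_{uv}.\tag{5.1}$$

The net outflow of $f$ at $v$ is at least $4d(v)$. Its loads are at most $2\bar g+2y$, with equality on the edges not incident with $0$. Consequently, $f$ is rich as soon as

$$y(\delta(S,z))\ \ge\ \rho(S,z):=d(S)-2g(\delta^+(S,z))\qquad\text{for every gated cut }(S,z).\tag{5.2}$$

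*Proof of Theorem 2.3.* By (2.2), there is an integral flow within the capacities $x$ that sends $d(v)$ units from each $v$ to the depot. Let $g$ be twice this flow, and let $y=x$. Then (5.2) follows from (2.3), and $\bar f\le6x$. Apply Theorem 4.1. □

In the setting of Theorem 2.1, inequalities (2.1) and the integrality of minimum cost flows give a flow $g$ with

$$\bar g\le\lceil x\rceil\qquad\text{and}\qquad l\cdot\bar g\le l\cdot x.\tag{5.3}$$

The choice $y=\lceil x\rceil$ satisfies (5.2), and already gives loads at most $4\lceil x\rceil$. To control the length as well, we choose $y$ by iterative rounding.

• *Controlling the length*

A *biset* is a pair $\hat X=(X,X^+)$ with $X\subseteq X^+\subseteq V$. An edge *covers* $\hat X$ if it joins $X$ to $V\setminus X^+$. Unions and intersections of bisets are taken componentwise, and $\hat X\setminus\hat Y=(X\setminus Y^+,X^+\setminus Y)$. A biset function $\rho$ is *positively skew-supermodular* if, whenever $\rho(\hat X)>0$ and $\rho(\hat Y)>0$,

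$$\rho(\hat X)+\rho(\hat Y)\le\max\{\rho(\hat X\cap\hat Y)+\rho(\hat X\cup\hat Y),\ \rho(\hat X\setminus\hat Y)+\rho(\hat Y\setminus\hat X)\}.$$

We use the following theorem of Fleischer, Jain and Williamson [6], in the form given in [12, Sect. 3].

**Theorem 5.1 ([6]).** *Let $\rho$ be an integer-valued, positively skew-supermodular biset function on a multigraph with lengths $l\ge0$. Suppose that a vector $x'$ with entries in $[0,1]$ gives total value at least $\rho(\hat X)$ to the edges covering $\hat X$, for every $\hat X$. Then some edge set of length at most $2\,l\cdot x'$ covers every $\hat X$ at least $\rho(\hat X)$ times. It can be found in polynomial time if the corresponding linear program and its residual versions can be solved in polynomial time.*

We identify a gated cut $(S,z)$ with the biset $(S,S+z)$, and set $\rho=0$ on all other bisets.

**Lemma 5.2.** *The function $\rho$ of (5.2) is positively skew-supermodular.*

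*Proof.* Let $(S,z)$ and $(S',z')$ be gated cuts on which $\rho$ is positive. Write $\varphi=2g$. The net outflow of $\varphi$ from any set $X\not\ni 0$ is $4d(X)$.

Suppose that $z=z'$, or that $z\in S'$ and $z'\notin S$. The intersection and the union of the two bisets are $(S\cap S',z)$ and $(S\cup S',z')$. Every arc is an exit of at most as many of these two cuts as of the two given cuts. Since $d$ is modular, the required inequality holds. The case $z'\in S$, $z\notin S'$ is symmetric.

Suppose that $z\in S'$ and $z'\in S$. Every arc leaving $S\cup S'$ is an exit of one of the two cuts. Then

$$4d(S\cup S')\le\varphi(\delta^+(S\cup S'))<d(S)+d(S'),$$

which is impossible.

Finally, suppose that $z\neq z'$, $z\notin S'$ and $z'\notin S$. The two differences are $(S\setminus S',z)$ and $(S'\setminus S,z')$. Let $I=S\cap S'$. Every arc leaving $I$ is an exit of at least one of the given cuts. Every exit of a difference either enters $I$ or is an exit of the corresponding given cut. Grouping the arcs by their tails, we obtain

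$$\varphi(\delta^+(S\setminus S',z))+\varphi(\delta^+(S'\setminus S,z'))+\varphi(\delta^+(I))\le\varphi(\delta^+(S,z))+\varphi(\delta^+(S',z'))+\varphi(\delta^-(I)).$$

As $\varphi(\delta^+(I))-\varphi(\delta^-(I))=4d(I)$, it follows that

$$\rho(S\setminus S',z)+\rho(S'\setminus S,z')\ge\rho(S,z)+\rho(S',z')+2d(I).\qquad\square$$

*Proof of Theorem 2.1.* Replacing $x_e$ by $\min\{x_e,2n_u\}$ preserves (TF), so we may assume that $x\le2n_u$. Choose $g$ as in (5.3). Replace each edge with $x_e>0$ by $\lceil x_e\rceil$ copies of value $x_e/\lceil x_e\rceil$. By (2.3) and Lemma 5.2, Theorem 5.1 applies. It gives an integral $y\le\lceil x\rceil$ that satisfies (5.2) and $l\cdot y\le2\,l\cdot x$.

The flow (5.1) is rich, with $\bar f\le4\lceil x\rceil$ and $l\cdot\bar f\le 6\,l\cdot x$. Theorem 4.1 gives the required rings.

We now check the running time. For a fixed gate, minimizing a slack over the sets that contain or avoid prescribed nodes is a minimum cut problem. This separates the linear programs of Theorem 5.1, identifies the free arcs, and finds nontrivial tight cuts.

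It also computes $T$ and $W_z$. Indeed, $\mu$ is additive over the nodes outside $T$. For each such node $v$ with $\mu(T+v)\ge1$, the sets of slack 1 containing $T+v$, if there are any, are the minimizers of the slack among the supersets of $T+v$. Their union is given by one minimum cut.

The total load is $O(n_u|E|)$. Hence Lemma 4.3 is applied polynomially many times, and Lemma 4.4 takes polynomially many steps.

The final recursion of Theorem 3.2 never meets a free cycle, since this would put a cycle in the decomposition of $f^*$. It replaces an instance with $n$ nodes by instances with $n_1,n_2\ge4$ nodes, where $(n_1-3)+(n_2-3)=n-3$. It therefore creates $O(|V|)$ instances. Finally, each token move in Lemma 3.4 can be found by testing the candidate arcs with maximum flow computations. □

## 6. Concluding remarks

We have shown that the ring index can be dropped, at the price of a factor of 4 on the loads, when the assignments are fixed and each ring serves one client. This is consistent with the hardness result of [7], which relies on rings with several clients.

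For such rings, our theorem gives only a weaker statement. Suppose that an NDRSP instance with fixed assignments has a solution of routing cost $L$ with at most $q$ clients per ring. Giving each client a copy of its ring and applying Corollary 2.2 to the capacities $q\gamma$, we obtain loads at most $4q\gamma$ and routing cost at most $6qL$. This uses $n_u$ rings rather than $m$.

Several questions remain. The best load factor in Theorem 2.1 lies between 2 and 4. We do not know whether a constant factor persists when the assignments must also be chosen, or when each client requires three or more disjoint paths. Lastly, Corollary 3.7 provides a relaxation without ring symmetry, and it would be interesting to test it in a Branch-and-Cut algorithm.
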